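# Identifying Causal Effects from Small Experiments via Local Structure in the Outcome: Limits of CSI-calculus

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-specific independence (CSI) relations can reduce the number of variables that must be randomized together to identify a causal effect. We ask how much of this reduction is found by the CSI-calculus of Tikka, Hyttinen and Karvanen. We consider binary models in which only a childless outcome has local structure, its parents are observed and are not treatments, and the other observed variables are arbitrarily confounded. We determine the smallest sufficient experiment size $d$ and show that the calculus succeeds with size $d^3$. If no parent of the outcome is an ancestor of another, the calculus succeeds with size $O(d^4)$ even when size $d$ only determines the effect to within $1/3$. Our main result is a lower bound showing that the exponent 4 is optimal and that the exponent 3 cannot be reduced below 2. It holds even if derivations may use every independence implied by the graph. When the confounding is restricted, the gap can be unbounded.

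## 1 Introduction

A context-specific independence (CSI) is an independence that holds for particular values of the conditioning variables [1]. Tikka, Hyttinen and Karvanen [2] showed that CSIs can make causal effects identifiable when do-calculus [3] fails. They introduced CSI-calculus for deriving such effects, noted that it also accepts experimental distributions as input, and left its completeness open. Further procedures have since been proposed [4, 5, 6]. We know of no earlier bound on how much a better procedure could gain.

The size of the required experiments gives a scale for measuring this gain. For a simple example, let treatments $X_1,\dots,X_4$ act on responses $A_1,\dots,A_4$ through the edges $X_i\to A_i$, with all eight variables confounded. Suppose that the outcome $Y$ has risk $\theta_1$ when the sequence $A_1A_2A_3A_4$ is monotone and risk $\theta_0$ otherwise. Without this local structure, all four treatments must be randomized together. With it, CSI-calculus needs three at a time. However, two suffice:

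$$P(Y=1\mid do(\mathbf x))=\theta_0+(\theta_1-\theta_0)\Big(\frac12+\frac{E_{12}+E_{23}+E_{34}-E_{14}}4\Big),\tag{1}$$

where $E_{ij}=\mathbb E[(-1)^{A_i+A_j}\mid do(x_i,x_j)]$ (see Sec. 6).

We study how large such gaps can be when only the outcome has local structure and the other observed variables are arbitrarily confounded. We first find the exact experiment size needed for identifiability (Sec. 3). We then show that CSI-calculus needs at most its cube. When the parents of the outcome are not ancestors of one another, even an approximate method can improve on the calculus by at most a fourth root (Sec. 4). Our main result is a lower bound on derivations, which shows that the fourth root is attained up to logarithmic factors (Sec. 5). With restricted confounding, the calculus may need arbitrarily large experiments for an effect that needs none (Sec. 6).

The proofs connect identification to the query complexity of Boolean functions. The inequalities and separations that we take from that field are known, in particular the recent separations of Pabbaraju [7]. Our contribution is the connection, including the argument that no sequence of rules can circumvent it.

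## 2 Preliminaries: Labeled DAGs and Boolean Functions

We use the setting of [2]. All variables are binary, $\mathbf W$ is the set of observed variables, and latent variables are explicit nodes. A labeled DAG (LDAG) [8] may declare two rows of a conditional probability table equal when they differ in one parent. The connected components formed by these equalities are the *classes* of the node. A *model* assigns a probability in $(0,1)$ to each class of each node.

As in [2], LDAGs are maximal and regular. That is, adjacent rows in one class are always declared equal, and every parent changes the class in some context. Every partition of the rows into connected sets with the latter property defines such a labeling.

In the *augmented* LDAG, each variable $V$ has an additional root parent $I_V$. When $I_V=1$, the variable is drawn independently of its other parents. We call $P(I_V=1)$ and $P(V=1\mid I_V=1)$ the *design parameters*. The condition $do(\mathbf x)$ stands for $\mathbf X=\mathbf x$, $I_{\mathbf X}=1$ and all other intervention nodes equal to 0.

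CSI-calculus has eight rules that act on conditional probabilities in this graph. Rule 1 inserts or deletes conditions using an independence. Rules 2–5 marginalize, condition, multiply and subtract. Rules 6–8 move between a variable and its individual values.

Every $h:\{0,1\}^n\to\mathbb R$ has a unique Fourier expansion $h=\sum_T\hat h(T)\chi_T$, where $\chi_T(\mathbf a)=(-1)^{\sum_{i\in T}a_i}$. The degree $\deg(h)$ is the largest $|T|$ with $\hat h(T)\ne0$. The approximate degree $\deg_\varepsilon(h)$ is the least degree of a function that is everywhere within $\varepsilon$ of $h$.

## 3 Causal Effect Identification from Small Experiments

Fix observed treatments $\mathbf X$ and an observed outcome $Y$. An LDAG is *outcome-labeled* if:

- $Y$ has no children;
- the parents $\mathbf A=(A_1,\dots,A_n)$ of $Y$ are observed and are not treatments;
- only edges into $Y$ have labels.

We call the $A_i$ *mediators*, although some may be covariates. All labels of such a graph can be tested from observational data. With $C$ ranging over the classes of $Y$,

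$$P(Y=1\mid do(\mathbf x))=\sum_C\theta_C\,P(\mathbf A\in C\mid do(\mathbf x)),\qquad \theta_C=P(Y=1\mid \mathbf a)\text{ for any }\mathbf a\in C.\tag{2}$$

The *data of order $d$* are the distributions $P(\mathbf W\setminus\mathbf R\mid do(\mathbf R))$ for all $\mathbf R\subseteq\mathbf W$ with $|\mathbf R|\le d$. Order 0 is the problem of [2].

> **Input:** An outcome-labeled LDAG and the query $P(Y\mid do(\mathbf X))$.
>
> **Task:** Find the least order of data from which the query can be obtained.

The answer depends on the method.

- Let $d_\varepsilon$ be the least order such that, for every $\mathbf x$, some function of the data is within $\varepsilon$ of $P(Y=1\mid do(\mathbf x))$ in every model. Thus $d_0$ is the order needed for identifiability.
- Let $d_{\rm CSI}$ be the least order from which CSI-calculus derives the query.

Clearly $d_\varepsilon\le d_0\le d_{\rm CSI}\le|\mathbf X|$. Our upper bounds on $d_{\rm CSI}$ use only CSI-separation [1] in Rule 1. Our lower bounds allow every independence that holds in all models.

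An outcome-labeled LDAG is *fully confounded* if its latent variables have no observed parents, form a complete DAG, are parents of every variable in $\mathbf W\setminus\{Y\}$, and number at least

$$M=\sum_{V\in\mathbf W\setminus\{Y\}}2^{|pa(V)\cap\mathbf W|}.$$

This is a binary encoding of one unrestricted confounder. The DAG among the observed variables is otherwise arbitrary.

For an observed non-treatment $V$, let $N(V)$ be the set of treatments with a directed path to $V$ that contains no other treatment. For a set $T$ of mediator indices, put $N(T)=\bigcup_{i\in T}N(A_i)$. We call $T$ an *interaction* if $\hat 1_C(T)\neq0$ for some class $C$, where $1_C$ is the indicator of $C$. (All proofs are in the supplementary material.)

**Theorem 1.** *In a fully confounded outcome-labeled LDAG,*

$$d_0=\max\{|N(T)|: T\text{ is an interaction}\}\qquad\text{and}\qquad d_0=O(d_{1/3}^2).$$

The identifying formula generalizes Eq. 1:

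$$P(Y=1\mid do(\mathbf x))=\sum_C\theta_C\sum_T\hat 1_C(T)\,\mathbb E[\chi_T(\mathbf A)\mid do(\mathbf x_{N(T)})].\tag{3}$$

### 3.1 On the Largest Possible Gain from CSIs

A fully confounded outcome-labeled LDAG is *parallel* if its observed part consists of the paths $X_i\to A_i\to Y$ for $i=1,\dots,n$. In this case Theorem 1 gives $d_0=\max_C\deg(1_C)$, which equals $n$ when there are no labels. Labels can reduce the order exponentially, but no further.

**Theorem 2.** *Every parallel LDAG with $n$ mediators has $d_0>\log_2n-4$. For every $n$, some parallel LDAG has $d_{\rm CSI}\le\lceil\log_2(n+1)\rceil$.*

## 4 An Upper Bound for the Calculus

The calculus has no rule that expands an event in the Fourier basis. It can, however, follow a decision tree over the mediators until the class is known. A suitable tree involves few treatments on each branch.

**Theorem 3.** *In a fully confounded outcome-labeled LDAG, $d_{\rm CSI}\le d_0^3$. If in addition no mediator is an ancestor of another, then $d_{\rm CSI}=O(d_{1/3}^4)$, with an absolute constant.*

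Neither bound depends on the size of the graph. Both limit every possible improvement of the calculus, because $d_0$ and $d_{1/3}$ do not refer to a method. The tree adapts a construction of Midrijānis [9], with the cost of a branch measured in treatments.

## 5 A Lower Bound for the Calculus

Lower bounds for decision trees do not automatically apply to derivations. A derivation may subtract, divide, condition on the outcome, introduce latent variables, or pass through interventions on mediators. Kivva et al. [10] proved do-calculus incomplete for certain marginal inputs by excluding rational formulas. That approach is unavailable here, since Eq. 3 is rational. We use an invariant of the derivations instead.

### 5.1 Robust Configurations

A mediator $A_i$ is *relevant* on a subcube of $\{0,1\}^n$ if the subcube contains two points that differ only in coordinate $i$ and lie in different classes. For $w<n$, a configuration $\mathbf a^*$ is *$w$-robust* if, whenever at most $w$ mediators are fixed to their values in $\mathbf a^*$, all the others remain relevant.

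**Theorem 4.** *If a parallel LDAG has a $w$-robust configuration, then $d_{\rm CSI}>w$.*

To see the idea, trace a derivation backwards from the query, and follow the case that agrees with $\mathbf a^*$ at every sum. Robustness prevents any use of Rule 1 along the way. The trace also cannot acquire more than $w$ mediators, because this would require a non-identifiable term. It therefore never reaches an input. The invariant resembles the characterization of resolution width by Atserias and Dalmau [11].

### 5.2 Separating the Orders

Suppose that a Boolean function remains nonconstant whenever $w$ bits of some input are fixed. We turn it into a valid labeling with a $w$-robust configuration, at a logarithmic cost in degree. Applied to a version of the functions in [7], this gives the main result.

**Theorem 5.** *For every $k\ge3$ there is a parallel LDAG with $O(k^3\log^2k)$ nodes and two outcome classes such that*

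$$d_{\rm CSI}\ge k^2/2,\qquad d_0=O(k\log^2k),\qquad d_{1/k}=O(\sqrt k\,\log^{5/2}k).$$

Parallel LDAGs satisfy all assumptions of Theorem 3, and $d_{1/3}\le d_{1/k}$. Hence the exponent 4 in that theorem is optimal, and the exponent 3 cannot be replaced by a number below 2.

## 6 Examples

Let $g(\mathbf a)=1$ if $a_1a_2a_3a_4$ is nondecreasing or nonincreasing, and $g(\mathbf a)=0$ otherwise. Up to symmetries, this is the function studied by Ambainis [12]. Its level sets are the cycles

$$0000,0001,0011,0111,1111,1110,1100,1000$$

and

$$0010,0110,0100,0101,1101,1001,1011,1010,$$

so they are the classes of a labeling. With $\alpha_i=(-1)^{a_i}$,

$$g=\tfrac12+\tfrac14\Phi,\qquad\Phi=\alpha_1\alpha_2+\alpha_2\alpha_3+\alpha_3\alpha_4-\alpha_1\alpha_4.\tag{4}$$

The parallel LDAG with these classes is the example of the introduction. It has $d_0=2$ and $d_{\rm CSI}=3$.

The same classes show that Theorem 3 needs an assumption on the confounding. Let $H_m$ have this outcome mechanism, latent roots $U_1,\dots,U_m,L_1,L_2$, and the edges

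$$X_j\to A_1,A_2;\qquad U_j\to X_j,A_3,A_4;\qquad L_1\to A_1,A_3;\qquad L_2\to A_2,A_4$$

for $j=1,\dots,m$.

**Theorem 6.** *For every $m\ge1$, the outcome-labeled LDAG $H_m$ has $d_0=0$ and $d_{\rm CSI}=m$.*

The effect is given by Eq. 2 and

$$P(g(\mathbf A)=1\mid do(\mathbf x))=\tfrac12+\tfrac14\big(\mathbb E[\alpha_1\alpha_2\mid\mathbf x]+\mathbb E[\alpha_2\mid\mathbf x]\,\mathbb E[\alpha_3]+\mathbb E[\alpha_3\alpha_4]-\mathbb E[\alpha_1\mid\mathbf x]\,\mathbb E[\alpha_4]\big).\tag{5}$$

In particular, $H_1$ is a nine-node instance of the original problem of [2] on which the calculus fails. Its labels involve only observed variables.

## 7 Discussion and Conclusion

We measured identification methods by the size of the experiments they require. For fully confounded outcome-labeled LDAGs, CSI-calculus is within a polynomial of the best possible method, and Eq. 3 attains the optimum for exact identification. When no mediator is an ancestor of another, the worst-case exponent against approximate identification is exactly 4. A better search heuristic or a complete separation criterion cannot remove these gaps, since the lower bounds concern the rules themselves.

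The exponent against exact identification remains between 2 and 3. For parallel LDAGs with two classes, an exponent above 2 would give a superquadratic separation of decision tree depth from degree. To our knowledge, no such separation is known. Our upper bounds do not cover labels at several nodes, and we have not considered running time or sample size.

## References

[1] C. Boutilier, N. Friedman, M. Goldszmidt, and D. Koller. Context-specific independence in Bayesian networks. *UAI*, 1996.

[2] S. Tikka, A. Hyttinen, and J. Karvanen. Identifying causal effects via context-specific independence relations. *NeurIPS*, 2019. arXiv:2009.09768.

[3] J. Pearl. Causal diagrams for empirical research. *Biometrika*, 82(4):669–688, 1995.

[4] E. Mokhtarian, F. Jamshidi, J. Etesami, and N. Kiyavash. Causal effect identification with context-specific independence relations of control variables. *AISTATS*, 2022.

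[5] Y. Chen and A. Darwiche. Constrained identifiability of causal effects. arXiv:2412.02869, 2024.

[6] Y. Chen and A. Darwiche. On the granularity of causal effect identifiability. *UAI*, 2026. arXiv:2510.16703.

[7] C. Pabbaraju. Optimal unambiguous DNFs and Alon–Saks–Seymour. arXiv:2608.02533, 2026.

[8] J. Pensar, H. Nyman, T. Koski, and J. Corander. Labeled directed acyclic graphs: a generalization of context-specific independence in directed graphical models. *Data Mining and Knowledge Discovery*, 29(2):503–533, 2015.

[9] G. Midrijānis. Exact quantum query complexity for total Boolean functions. arXiv:quant-ph/0403168, 2004.

[10] Y. Kivva, A. Novik, and N. Kiyavash. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916, 2026.

[11] A. Atserias and V. Dalmau. A combinatorial characterization of resolution width. *Journal of Computer and System Sciences*, 74(3):323–334, 2008.

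[12] A. Ambainis. Polynomial degree vs. quantum query complexity. *Journal of Computer and System Sciences*, 72(2):220–238, 2006.

[13] A. Tal. Properties and applications of Boolean function composition. *ITCS*, 2013.

[14] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

[15] S. Aaronson, S. Ben-David, R. Kothari, S. Rao, and A. Tal. Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem. *STOC*, 2021.

[16] J. Chiarelli, P. Hatami, and M. Saks. An asymptotically tight bound on the number of relevant variables in a bounded degree Boolean function. *Combinatorica*, 40:237–244, 2020.

[17] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.

[18] A. Balke and J. Pearl. Counterfactual probabilities: computational methods, bounds and applications. *UAI*, 1994.

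[19] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

[20] S. Aaronson, S. Ben-David, and R. Kothari. Separations in query complexity using cheat sheets. *STOC*, 2016.

---

# Supplementary Material

## A Tools

We use four known facts about functions $h:\{0,1\}^t\to\{0,1\}$. Here $e_r$ is the $r$th unit vector.

- **(F1)** If $h(e_r)\ne h(0)$ for all $r$, then $t\le\deg(h)^2$ [13] and $t\le6\deg_{1/3}(h)^2$ [14].
- **(F2)** $\deg(h)=O(\deg_{1/3}(h)^2)$ [15].
- **(F3)** $h$ depends on at most $6.614\cdot2^{\deg(h)}$ variables [16].
- **(F4)** For $0<\delta\le1/3$, the conjunction of $t$ bits has $\deg_\delta=O(\sqrt{t\log(1/\delta)})$ [17].

A *response type* [18] specifies each variable of $\mathbf W\setminus\{Y\}$ as a function of its observed parents. It consists of $M$ bits.

**Lemma 1.** *Consider a fully confounded outcome-labeled LDAG, a strictly positive distribution $\mu$ on response types, and numbers $\theta_C\in(0,1)$. There is a model that behaves, under every intervention on observed variables, as if a type were drawn from $\mu$ and $Y$ were generated using $\theta$.*

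*Proof.* Let $\mathcal T_\eta$ be the operator on distributions that flips each of the $M$ bits independently with probability $\eta$. It tends to the identity as $\eta\to0$. For small $\eta>0$, $\mathcal T_\eta^{-1}\mu$ is therefore a strictly positive distribution. Give this distribution to the first $M$ latent variables, and let any others be independent fair coins.

Let each variable of $\mathbf W\setminus\{Y\}$ copy, with error probability $\eta$, the latent bit corresponding to its current observed parent configuration. Each variable reads one bit, and different variables read different bits. The errors can thus be applied to all bits in advance, which gives a type with distribution $\mu$. ∎

A family of types $\omega(s)$, $s\in\{0,1\}^t$, is a *switch family* if, for every $d$ and every intervention on $d$ observed variables, the values of $\mathbf W\setminus\{Y\}$ depend on at most $d$ coordinates of $s$. Write $\mathbf A^{\mathbf x}(s)$ for the mediator values under $do(\mathbf x)$.

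**Lemma 2.** *For a switch family in a fully confounded outcome-labeled LDAG and any class $C$, the function $h(s)=1_C(\mathbf A^{\mathbf x}(s))$ satisfies $\deg_\varepsilon(h)\le d_\varepsilon$.*

*Proof.* We use the standard duality between approximation and indistinguishability [19]. Put $d=d_\varepsilon$. Suppose that $h$ has uniform distance $\delta>\varepsilon$ from the functions of degree at most $d$. By linear programming duality, some $\psi$ orthogonal to these functions has $\sum_s|\psi(s)|=2$ and $\sum_s\psi(s)h(s)=2\delta$. Its positive and negative parts are probability distributions with the same marginals on any $d$ coordinates.

Map both distributions to response types and mix each with weight $\eta$ of the uniform distribution. Apply Lemma 1 with $\theta_C=1-\eta$ and all other outcome parameters equal to $\eta$. The two models have the same data of order $d$. Their effects differ by $2\delta(1-\eta)(1-2\eta)$, which exceeds $2\varepsilon$ for small $\eta$. This contradicts the definition of $d_\varepsilon$. ∎

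## B Proof of Theorem 1

Every directed path from a treatment to $\mathbf A_T$ meets $N(T)$. The third rule of do-calculus therefore gives

$$P(\mathbf A_T\mid do(\mathbf x))=P(\mathbf A_T\mid do(\mathbf x_{N(T)})).\tag{6}$$

Expanding $1_C$ in Eq. 2 now yields Eq. 3. Hence $d_0\le\max_T|N(T)|$, where $T$ ranges over interactions.

For the converse, fix $\mathbf x$, an interaction $T$ attaining the maximum, and a class $C$ with $\hat1_C(T)\neq0$. Consider the observed nodes outside $\mathbf A_T$ with a directed path to $\mathbf A_T$ that has no treatment after its first node. The treatments among them are exactly $N(T)$. For each such node $V$, let $\operatorname{next}(V)$ be the second node of one such path. By acyclicity, iterating this map ends at a node of $\mathbf A_T$.

For $\sigma\in\{0,1\}^n$ and $s\in\{0,1\}^{N(T)}$, define a type as follows. Put $\sigma_V=\sigma_i$ if $V=A_i$, and $\sigma_V=0$ otherwise. Every treatment $X_j$ is the constant $1-x_j$. Every other $V\in\mathbf W\setminus\{Y\}$ satisfies

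$$V=\sigma_V\oplus\bigoplus_{U:\ \operatorname{next}(U)=V}\operatorname{sig}(U),$$

where $\operatorname{sig}(X_j)=s_j\cdot1[X_j=x_j]$, and $\operatorname{sig}(U)=U\oplus\sigma_U$ for non-treatments. The bit $s_j$ has an effect only when $X_j$ is intervened on. For each $\sigma$ we therefore have a switch family.

Under $do(\mathbf x)$ the mediators equal $\mathbf b(s)\oplus\sigma$, with $\mathbf b(s)$ independent of $\sigma$. Each $s_j$ reaches exactly one node of $\mathbf A_T$, so $\chi_T(\mathbf b(s))=(-1)^{\sum_js_j}$. For $h_\sigma(s)=1_C(\mathbf b(s)\oplus\sigma)$ we obtain

$$2^{-n}\sum_\sigma\chi_T(\sigma)h_\sigma(s)=\hat1_C(T)\,(-1)^{\sum_js_j}.$$

Thus some $h_\sigma$ has degree $|N(T)|$. Lemma 2 gives $|N(T)|\le d_0$. Together with (F2), it also gives $|N(T)|=O(d_{1/3}^2)$. ∎

## C Proofs of Theorems 2 and 3

**Lemma 3.** *In an outcome-labeled LDAG, suppose that a decision tree over the mediators determines the class. If the set $S$ queried on each branch has $|N(S)|\le d$, then $d_{\rm CSI}\le d$.*

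*Proof.* Consider a leaf $\mathbf a_S$. CSI-calculus contains do-calculus [2, Theorem 2], so Eq. 6 derives $P(\mathbf a_S\mid do(\mathbf x))$ from the data. For any completion $\mathbf a$ of $\mathbf a_S$, Rule 1 gives

$$P(y\mid\mathbf a)=P(y\mid\mathbf a,do(\mathbf x))=P(y\mid\mathbf a_S,do(\mathbf x)).$$

The first equality holds by d-separation. The second holds by CSI-separation, since maximality removes all edges from unqueried mediators to $Y$ in the context $\mathbf a_S$. Rule 4 now gives $P(y,\mathbf a_S\mid do(\mathbf x))$. Rules 6 and 2 merge siblings until the root is reached. ∎

**Proof of Theorem 2.** Let $h$ be the indicator of a uniformly random union of classes. Theorem 1 gives $\deg(h)\le d_0$. By regularity, $h$ depends on each mediator with probability at least $1/2$. Some choice of $h$ thus depends on at least $n/2$ mediators, and (F3) gives $n<16\cdot2^{d_0}$.

For the second claim, take a binary tree with $n$ internal nodes and depth $\lceil\log_2(n+1)\rceil$. Query a different mediator at each internal node, and let the leaves be the classes. They are subcubes, and every mediator is relevant. Lemma 3 applies. ∎

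**Proof of Theorem 3.** We build a decision tree in rounds, maintaining sets of treatments $\emptyset=R_0\subset R_1\subset\cdots$. After round $r\ge0$, the queried mediators are

$$Q_r=\{i:N(A_i)\subseteq R_r\}.$$

If the class is undetermined after round $r-1$, some class indicator is nonconstant on the current subcube. Choose an inclusion-maximal set $T_r$ in the Fourier support of this restricted indicator, and put $R_r=R_{r-1}\cup N(T_r)$. The set $T_r$ is nonempty, is disjoint from $Q_{r-1}$, and is contained in an interaction. Hence $|N(T_r)|\le d_0$. By Lemma 3,

$$d_{\rm CSI}\le t\,d_0,\tag{7}$$

where $t$ is the largest number of rounds on a branch.

Let $\mathbf a$ follow a branch with $t$ rounds, and let $C$ be its class. By maximality of $T_r$, fixing all coordinates outside $T_r$ to their values in $\mathbf a$ preserves the chosen coefficient of $\chi_{T_r}$. The resulting subcube therefore meets more than one class. So there is a set $B_r\subseteq T_r$ whose flipping moves $\mathbf a$ out of $C$. These sets are disjoint, because $B_r\subseteq Q_r\setminus Q_{r-1}$.

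Let $h(s)$ be the value of $1_C$ at $\mathbf a$ after flipping each $B_r$ with $s_r=1$. Then $h(0)=1$ and $h(e_r)=0$ for all $r$.

If an interaction $T$ meets $B_r$, then $N(T)$ meets $R_r\setminus R_{r-1}$. Each interaction therefore meets at most $d_0$ of the sets $B_r$, which gives $\deg(h)\le d_0$. By (F1), $t\le d_0^2$. Eq. 7 proves the cubic bound.

Now assume that no mediator is an ancestor of another. For each $r$ and $i\in B_r$, choose a directed path from $R_r\setminus R_{r-1}$ to $A_i$ with no further treatment. Its interior contains no mediator. Every node $V$ after the first has $N(V)\subseteq R_r$ and $N(V)\not\subseteq R_{r-1}$. Paths from different rounds are therefore vertex-disjoint.

Fix $\mathbf x$ and define types for $s\in\{0,1\}^t$:

- Every treatment $X_j$ is the constant $1-x_j$. On a path from round $r$, it sends the signal $s_r\cdot1[X_j=x_j]$.
- An interior node equals the OR of the signals on its incoming path edges, and sends its own value.
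- A mediator $A_i$ with $i\in B_r$ equals $a_i$ XOR the OR of its incoming signals.
- Every other mediator $A_i$ is the constant $a_i$, and the remaining variables are 0.

The bit $s_r$ has an effect only if a treatment in $R_r\setminus R_{r-1}$ is intervened on. This is a switch family with $1_C(\mathbf A^{\mathbf x}(s))=h(s)$. Lemma 2 and (F1) give $t\le6d_{1/3}^2$. Eq. 7 and Theorem 1 prove the quartic bound. ∎

## D Proof of Theorem 4

### D.1 An Invariant of Derivations

A *ground term* is $P(E\mid F)$, where $E$ and $F$ assign values to disjoint sets of variables of the augmented LDAG. Intervention nodes may be assigned either value or left unassigned. This covers the notation of [2], which suppresses $I_V=0$: switching an intervention node by Rule 1 is a deletion followed by an insertion. The inputs are the terms $P(\mathbf w\mid I_{\mathbf R}=1,\text{ other intervention nodes }0)$ with $|\mathbf R|\le d$.

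Replace each term of a derivation by its ground instances. Rules 6–8 then produce nothing new, and Rules 1–5 decompose into the following steps.

- **Sum.** Obtain one of $P(E\mid F)$, $P(E,Z=0\mid F)$ and $P(E,Z=1\mid F)$ from the other two. If $E$ is empty, the first is the known constant 1.
- **Product or quotient.** Given $P(E'\mid F)$, obtain either of $P(E,E'\mid F)$ and $P(E\mid E',F)$ from the other.
- **Independence.** Obtain either of $P(E\mid F)$ and $P(E\mid F,F')$ from the other, if the variables of $E$ and $F'$ are independent given $F$ in every model.

In the last two steps we may assume that $E$, $E'$ and $F'$ are nonempty.

For nonempty $E$, the *frame* of $P(E\mid F)$ is $(E,F)$ with $Y$ deleted if $Y$ occurs in $E$. It is $F$ with $Y$ deleted if $Y$ occurs in $F$. Other terms have no frame.

**Lemma 4.** *In an outcome-labeled LDAG, let $\mathcal K$ be a family of partial assignments to the augmented variables other than $Y$. Suppose that $\mathcal K$ is closed under restriction and that no member assigns all mediators. Suppose also that the following hold for every $K\in\mathcal K$ and every $Z\ne Y$ not assigned by $K$.*

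*(a) In some model, $Y$ and $Z$ are dependent given $K$.*

*(b) Either $(K,Z=z)\in\mathcal K$ for some $z$, or the inputs determine $P(Z=1\mid y,K)$ for neither value of $y$.*

*Then no derivable term has its frame in $\mathcal K$.*

*Proof.* Call a term *blocked* if its frame is in $\mathcal K$. No input is blocked, because its frame assigns all mediators. We show that a step with derivable, unblocked premises has an unblocked conclusion.

*Sum.* If $Y$ occurs in $F$ or $Z=Y$, then the two terms containing $Z$ have the same frame. The third term has that frame or none. A blocked conclusion thus has a blocked premise.

If $Y$ occurs in $E$, the three frames are $K$, $(K,Z=0)$ and $(K,Z=1)$ for some $K$. If a conclusion containing $Z$ is blocked, so is the premise $P(E\mid F)$, by restriction. If the conclusion $P(E\mid F)$ is blocked, the ratio of its two premises determines $P(Z=1\mid y,K)$ from the inputs. By (b), one premise is blocked.

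*Product or quotient.* If $Y$ occurs in $E$, the two terms containing $E$ have the same frame. If $Y$ occurs in $E'$ or $F$, the frame of the premise $P(E'\mid F)$ is a restriction of the frame of the conclusion. In both cases a blocked conclusion has a blocked premise.

*Independence.* We show that neither term can be blocked. Suppose that one is.

If $Y$ occurs in $E$, the frame $K$ of $P(E\mid F)$ lies in $\mathcal K$. The condition of the step implies $Y\perp\!\!\!\perp Z\mid K$ for any variable $Z$ of $F'$, contrary to (a).

If $Y$ occurs in $F'$, the frame $K$ of $P(E\mid F,F')$ lies in $\mathcal K$. Then $Y\perp\!\!\!\perp Z\mid K$ for any variable $Z$ of $E$, again contrary to (a).

Finally, let $F=(y,K)$, so that $K\in\mathcal K$. Choose single assignments $Z=z$ from $E$ and $Z'=z'$ from $F'$. Write $\lambda_H=P(y\mid H)$. The independence $Z\perp\!\!\!\perp Z'\mid y,K$ gives

$$P(z,z'\mid K)\,\lambda_{K,z,z'}\,\lambda_K=P(z\mid K)\,P(z'\mid K)\,\lambda_{K,z}\,\lambda_{K,z'}.$$

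Fix all parameters outside the table of $Y$. Since $Y$ has no children, each $\lambda_H$ is a linear form in the probabilities of $y$ in the classes of that table, including the class $I_Y=1$. Its coefficients sum to 1, and the other factors above are positive constants. By unique factorization, $\lambda_K$ equals $\lambda_{K,z}$ or $\lambda_{K,z'}$ as a linear form.

By (a), each of these alternatives forces a nonzero polynomial in the fixed parameters to vanish. The product of the two polynomials would vanish on an open cube, which is impossible. ∎

### D.2 Verifying the Conditions

**Lemma 5.** *Consider an outcome-labeled LDAG with observed variables $\mathbf X,\mathbf A,Y$ and a $w$-robust configuration $\mathbf a^*$. Fix $\mathbf x$ and $d$, and assume the following.*

*(i) Every treatment has a mediator child, every treatment and mediator has a latent parent, and every latent variable has more than $w$ mediator children.*

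*(ii) For all $S$ of size $w$, all $i\notin S$ and both $y$, the data of order $d$ do not determine $P(A_i=1\mid y,\mathbf a^*_S,do(\mathbf x))$.*

*Then $d_{\rm CSI}>d$.*

*Proof.* Let $K^*$ consist of the assignment $do(\mathbf x)$ and $\mathbf A=\mathbf a^*$. Let $\mathcal K$ consist of its restrictions that assign at most $w$ mediators. The frame of the query lies in $\mathcal K$, so it suffices to verify (a) and (b) of Lemma 4. Fix $K$ and $Z$.

*Condition (a).* An independence that holds in all models is a polynomial identity, so it also holds for parameters in $[0,1]$. We may therefore refute it with deterministic mechanisms, provided that both events $(K,Z=z)$ have positive probability.

Let $Z$ be a fair coin. Variables not specified below are constants that agree with $K^*$, and unspecified latent variables are 0. If $Z=I_Y$, take $Y=I_Y$.

Otherwise, choose a shortest directed path from $Z$ to a mediator. If $Z$ is latent or is the intervention node of a latent variable, use (i) to end the path at a mediator not assigned by $K$. There are two cases.

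1. No node of the path is assigned by $K$. Let each node after $Z$ copy its predecessor, and call the last node $A_j$. Then $A_j=Z$.
2. The first node assigned by $K$ is $B$. Then $B$ is a treatment or a mediator, and no latent variable precedes it on the path. By (i), $B$ has a latent parent $L$ with a mediator child $A_j$ not assigned by $K$. Let the nodes between $Z$ and $B$ copy their predecessors. Let $L$ be an independent fair coin and put $A_j=L$. Let $B$ take its value in $K$ exactly when its predecessor is 1 or $L=0$. Given $K$, the variable $A_j$ is 0 when $Z=0$ and is uniform when $Z=1$.

These mechanisms respect the intervention labels, since a variable whose intervention node equals 1 ignores its other parents.

By robustness, we can choose the constants of the other unassigned mediators so that, given $K$, flipping $A_j$ changes the class. Let $Y$ indicate one of the two classes. Then $Y$ depends on $Z$ given $K$.

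*Condition (b).* Suppose that $Z$ is an intervention node or a treatment, or that $Z$ is a mediator and $K$ assigns fewer than $w$ mediators. Then extend $K$ according to $K^*$.

If $Z$ is latent, take models in which each variable ignores all parents except its intervention node. Varying $P(Z=1\mid I_Z=0)$ changes $P(Z=1\mid y,K)$ and leaves the inputs unchanged.

In the remaining case, $Z=A_i$ and $K$ assigns a set $S$ of $w$ mediators. For each $y$, take the two models provided by (ii) and give them common design parameters. They then have the same inputs. Let the design parameters tend to values for which the assignment $do(\mathbf x)$ has probability 1. In each model, $P(A_i=1\mid y,K)$ tends to $P(A_i=1\mid y,\mathbf a^*_S,do(\mathbf x))$. The two values therefore differ for some design parameters in $(0,1)$. ∎

**Proof of Theorem 4.** Apply Lemma 5 with $d=w$ and any $\mathbf x$. Condition (i) holds because $n>w$. For (ii), use the switch family

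$$X_j=1-x_j,\qquad A_j=s_j\cdot1[X_j=x_j].\tag{8}$$

Draw $s$ uniformly subject to even parity on $S\cup\{i\}$, or uniformly subject to odd parity there. These distributions agree on any $w$ coordinates. Mix each equally with the uniform distribution on types, and apply Lemma 1 with all $\theta_C=1/2$.

The two models have the same data of order $w$, and $Y$ is independent of the mediators. They agree on $P(\mathbf a_S^*\mid do(\mathbf x))$ but differ on $P(\mathbf a_S^*,A_i=1\mid do(\mathbf x))$. This proves (ii). ∎

## E Proof of Theorem 5

The next lemma is a version of Pabbaraju's construction [7, Theorems 1 and 4], which uses ideas from the cheat sheets of [20]. We include a proof because we need exact and small-error degree bounds for the same function.

**Lemma 6.** *For every $k\ge3$ there is a Boolean function $f$ of $m=O(k^3\log k)$ bits with two properties.*

1. *It is a sum of $k^2$ conjunctions, each of $O(k)$ decision trees of depth $O(\log k)$.*
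2. *It remains nonconstant when fewer than $k^2/2$ bits are fixed to 0.*

*Proof.* Choose sequences $\tau_1,\dots,\tau_k$ with independent uniform entries in $[k]=\{1,\dots,k\}$. For $S\subseteq[k]$ with $|S|\ge k/2$, let $\rho_j(S)$ be the first $t$ with $\tau_j(t)\in S$. By Hoeffding's inequality,

$$P\Big(\sum_j\rho_j(S)>6k\Big)\le P\big(\mathrm{Bin}(6k,\tfrac12)<k\big)\le e^{-4k/3}<2^{-k}.$$

We can thus fix sequences with $\sum_j\rho_j(S)\le6k$ for all such $S$.

The input consists of a $k\times k$ array $u$ and $k$ slots for each row. A slot contains a flag bit and the binary encoding of $6k+1$ states in $[k+1]\times[6k]$. A slot of row $i$ is *valid* if its flag is the only flag of that row equal to 1, its states start at $(1,1)$ and end at $(k+1,1)$, and every step from a state $(j,t)$ obeys these rules:

- If $j=k+1$, the state is repeated.
- If $j=i$, the next state is $(j+1,1)$.
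- Otherwise $u_{j,\tau_i(t)}=0$, and the next state is $(j,t+1)$ or $(j+1,1)$. The latter is allowed only if $u_{i,\tau_j(t)}=1$.

Validity is a conjunction of $O(k)$ decision trees of depth $O(\log k)$. Let $f$ be the number of valid slots.

A valid slot of row $i$ provides, for every $j\ne i$, a time $t_{ij}$ such that $u_{i,\tau_j(t_{ij})}=1$ and $u_{j,\tau_i(t)}=0$ for all $t\le t_{ij}$. If distinct rows $i$ and $j$ had valid slots with $t_{ij}\ge t_{ji}$, then $u_{j,\tau_i(t_{ji})}$ would be both 0 and 1. The flags exclude two valid slots in one row. Hence $f$ is Boolean, and $f(0)=0$.

Fix fewer than $k^2/2$ bits to 0. Some row $i$, together with its slots, has fewer than $k/2$ fixed bits. It has an untouched slot and a set $S$ of more than $k/2$ free array entries. Set these entries and the flag of that slot to 1. In the slot, write the walk that leaves each $j\ne i$ at time $\rho_j(S)$. It reaches $(k+1,1)$ in at most $6k$ steps. Setting all other bits to 0 gives $f=1$. ∎

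**Constructing the labeling.** Choose $q=O(\log m)$ with $2^{q-1}>2qm$. For each $(b,v)\in[q]\times[m]$, choose an edge $e(b,v)$ of the cube $\{0,1\}^q$ in direction $b$, so that all chosen edges are vertex-disjoint. A greedy choice works: each direction has $2^{q-1}$ disjoint edges, and earlier choices cover fewer than $2qm$ vertices.

Let $\pi:\{0,1\}^q\to[q]\times[m]$ send both ends of $e(b,v)$ to $(b,v)$, and let it be arbitrary elsewhere. The mediators are $q$ blocks $u^1,\dots,u^q\in\{0,1\}^m$ and two further bits $z_1,z_2$. As in [20], the values of $f$ form an address. Writing $u_{(b,v)}=u^b_v$, define

$$J=u_{\pi(f(u^1),\dots,f(u^q))},\qquad g=\operatorname{majority}(z_1,z_2,J).$$

For $c\in\{0,1\}$, the set $g^{-1}(c)$ contains the subcube $z_1=z_2=c$, and each of its other points is adjacent to that subcube. Both level sets are therefore connected. We take them as the classes of a parallel LDAG with $n=qm+2$ mediators and $3n$ latent variables. Regularity follows from the next paragraph.

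**The order of the calculus.** Let $\mathbf a^*$ have all blocks zero and $(z_1,z_2)=(0,1)$. Fix fewer than $k^2/2$ mediators to these values. By Lemma 6, each block can still produce either value of $f$.

For a free bit $u^b_v$, complete the other blocks so that their values of $f$ agree with $e(b,v)$. Then $J=u^b_v$ regardless of $f(u^b)$. Since $g=J$ at $(z_1,z_2)=(0,1)$, this bit is relevant. Every block has a free bit, so $J$ takes both values. Hence a free $z_1$ is relevant at $z_2=1$, $J=0$, and a free $z_2$ is relevant at $z_1=0$, $J=1$.

Thus $\mathbf a^*$ is $(\lceil k^2/2\rceil-1)$-robust, and Theorem 4 gives $d_{\rm CSI}\ge k^2/2$.

**Exact identification.** We have

$$J=\sum_{c\in\{0,1\}^q}u_{\pi(c)}\prod_{b:c_b=1}f(u^b)\prod_{b:c_b=0}\big(1-f(u^b)\big),\qquad g=z_1z_2+(z_1\oplus z_2)J.\tag{9}$$

Lemma 6 gives $\deg(f)=O(k\log k)$. By Theorem 1,

$$d_0=\deg(g)\le q\deg(f)+3=O(k\log^2k).$$

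**Approximate identification.** Apply (F4) to each conjunction in Lemma 6 with error $1/(2qk^3)$. The sum $p$ of the approximations has degree $O(\sqrt k\log^{3/2}k)$ and is within $\gamma=1/(2qk)$ of $f$. The function $(p+\gamma)/(1+2\gamma)$ takes values in $[0,1]$ and is within $1/(qk)$ of $f$.

Substitute it for $f$ in Eq. 9. The products then form a probability distribution over $c$ with mass at least $1-1/k$ on the correct address. We obtain a function $\tilde g$ of degree $O(\sqrt k\log^{5/2}k)$ within $1/k$ of $g$. Let $\theta_c$ be the parameter of the class $g^{-1}(c)$. By Eq. 6, the data of order $\deg(\tilde g)$ determine

$$\theta_0+(\theta_1-\theta_0)\,\mathbb E[\tilde g(\mathbf A)\mid do(\mathbf x)],$$

which is within $1/k$ of the effect. ∎

## F Proofs for the Examples

**The parallel example.** Theorem 1 and Eq. 4 give $d_0=2$. If $\alpha_1=\alpha_3$, then $\Phi=2\alpha_1\alpha_2$, and otherwise $\Phi=2\alpha_3\alpha_4$. Lemma 3 therefore gives $d_{\rm CSI}\le3$.

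For the lower bound, apply Lemma 5 with $w=0$ and $d=2$. For each $i$, the function $\alpha_i\Phi$ has a nonzero Fourier coefficient at some $T$ of size 3. Use the types of Eq. 8 with the two distributions $(1\pm\chi_T(s))/16$, mix as before, and take $\theta_0\ne\theta_1$. The models agree on the data of order 2 and on $P(y\mid do(\mathbf x))$. They differ on $\mathbb E[\alpha_i1[Y=y]\mid do(\mathbf x)]$, which proves (ii). ∎

**Proof of Theorem 6.** The treatments are independent of $(L_1,L_2)$, so $P(A_1,A_2\mid do(\mathbf x))=P(A_1,A_2\mid\mathbf x)$. They do not affect $(A_3,A_4)$. Under $do(\mathbf x)$, $A_2$ is independent of $A_3$, and $A_1$ is independent of $A_4$. Eq. 4 now gives Eq. 5, so $d_0=0$.

Since $d_{\rm CSI}\le m$, it remains to apply Lemma 5 with $w=0$, $d=m-1$ and $\mathbf x=(1,\dots,1)$. Every configuration is 0-robust by regularity, and (i) is immediate.

For (ii), let the latent variables be fair coins, and let $X_j$ copy $U_j$ with probability $3/4$. Put $\varphi(0)=1$ and $\varphi(1)=-1/3$. Then

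$$\mathbb E[X_j\varphi(U_j)]=0,\qquad\mathbb E[\varphi(U_j)]=1/3.$$

Define two models, differing in one sign, by

$$\mathbb E[\alpha_1\mid pa(A_1)]=\tfrac12(-1)^{L_1}\prod_jX_j,\qquad\mathbb E[\alpha_3\mid pa(A_3)]=\pm\tfrac12(-1)^{L_1}\prod_j\varphi(U_j).$$

Let $A_2$ and $A_4$ ignore their parents, with $\mathbb E\alpha_2=1/2$ and $\mathbb E\alpha_4=0$. Let $P(Y=1\mid\mathbf a)=1/2+\Phi/8$. After summing over $L_1$, the distribution of $(A_1,A_3)$ given the treatments and the $U_j$ is

$$\tfrac14\Big(1\pm\tfrac14\alpha_1\alpha_3\prod_jX_j\varphi(U_j)\Big).$$

If some $X_j$ is not intervened on, summing over $U_j$ removes the signed term for both values of $X_j$. If $A_1$ or $A_3$ is intervened on, summing over $L_1$ already removes the sign. The two models therefore have the same data of order $m-1$.

Under $do(\mathbf x)$, the mediators have distribution $P_0(\mathbf a)(1\pm\delta\alpha_1\alpha_3)$. Here $\delta=3^{-m}/4$, and $P_0$ is the product distribution in which the $\alpha_i$ have means $(0,\tfrac12,0,0)$. Under $P_0$,

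$$\mathbb E[\alpha_1\alpha_3]=\mathbb E[\alpha_1\alpha_3\Phi]=0,\qquad\mathbb E[\alpha_1\Phi]=\mathbb E[\alpha_3\Phi]=\tfrac12.$$

Thus $P(y\mid do(\mathbf x))$ is the same in the two models, while $\mathbb E[\alpha_i1[Y=y]\mid do(\mathbf x)]$ differs for $i=1,3$ and both $y$. This proves (ii) for these indices.

For $i=2,4$, exchange the roles of $(A_1,A_3,L_1)$ and $(A_2,A_4,L_2)$, and use the means $(0,0,\tfrac12,0)$. Then

$$\mathbb E[\alpha_2\alpha_4]=\mathbb E[\alpha_2\alpha_4\Phi]=0,\qquad\mathbb E[\alpha_2\Phi]=\mathbb E[\alpha_4\Phi]=\tfrac12,$$

and the same argument applies. Lemma 5 gives $d_{\rm CSI}>m-1$. ∎
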